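# PQMass Revisited: Elementary Proofs of Consistency using Radial Averages and Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The PQMass test of Lemos et al. (2025) compares two distributions by counting samples in random Voronoi cells. Its consistency guarantee has two parts: two cells separate distinct distributions with positive probability, and the probability of separation tends to one as the number of cells grows. The original proofs invoke the injectivity of the Radon transform and a theorem on the diameters of random Voronoi cells. We give short, self-contained proofs that use neither. The first part follows from an average over rotations and one integral in polar coordinates. The second follows from bounded convergence, after each point is rounded to its nearest reference point. This second argument needs no densities and gives an almost sure conclusion.

## 1 Introduction

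Two-sample testing, the problem of deciding whether two collections of points have a common distribution, underlies the evaluation of generative models. PQMass (Lemos et al., 2025) reduces it to a chi-squared test by binning both collections into the Voronoi cells of random reference points. Binning discards information, so the method needs a guarantee that a difference between the distributions survives. Lemos et al. give one for smooth densities, in the two propositions of their §2.3. One concerns two cells, and the other concerns a growing number of cells.

Two kinds of argument support these guarantees: **half-space arguments**, which recover a distribution from its projections, and **small-cell arguments**, which trap a cell in a region where one density exceeds the other.

For two cells, Lemos et al. consider the law of the random bisecting hyperplane, disintegrate, and appeal to the injectivity of the Radon transform. The last step is a form of the theorem of Cramér and Wold (1936), which is usually deduced from uniqueness for the Fourier transform. Walther (1997) replaced Fourier analysis by a longer computation with Gaussians. Lyons and Zumbrun (2018) gave a proof using Crofton's measure, Green's identity and powers of the Laplacian, treating odd dimensions first.

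For many cells, Lemos et al. use a diameter estimate of Gibbs and Chen (2020), which builds on Devroye et al. (2017). Both kinds of argument also appear in Liu and Pagès (2020), who recover a measure from its quantization errors.

In this note, we prove both guarantees directly from basic integration theory. The proofs have the following features:

1. The two-cell proof uses no Fourier analysis, inversion formula or measure on hyperplanes, and it is the same in every dimension.
2. The many-cell proof uses nothing about the size or shape of a cell.
3. Both proofs work under weaker hypotheses than the original ones.

The ingredients are classical. Averaging over rotations to reach Abel's integral equation goes back to Radon (1917) and is used for the support theorem in Helgason (1999, Ch. I, §2). The fact that two Abel integrations make one ordinary integration underlies both Abel inversion and the *montée* of Matheron (1965). Convergence of the nearest neighbour is a lemma of Cover and Hart (1967), and rounding onto a dense sequence is standard in quantization (Graf and Luschgy, 2000). Our contribution is to show that these small pieces suffice.

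## 2 Theory and methods

Let $p\neq q$ be Borel probability measures on $\mathbb R^d$. Reference points $z_1,z_2,\dots$ are drawn independently from a probability measure $r$ of full support, meaning that every open ball has positive mass. Lemos et al. assume in addition that $p$ and $q$ have smooth densities and that $r$ is absolutely continuous.

Given $n_R\ge2$, the cell $R_j$ consists of the points whose nearest neighbour among $z_1,\dots,z_{n_R}$ is $z_j$, with ties going to the lowest index. We say that the tessellation **separates** $p$ and $q$ if
$$p(R_j)\ne q(R_j)\quad\text{for some }j.$$
This is the event written $\pi_*p\ne\pi_*q$ by Lemos et al. We first check that separation makes the test consistent, and then show that separation occurs.

### 2.1 From separation to a consistent test

Take $m$ i.i.d. samples from $p$ and $n$ from $q$, independently of the reference points. Let $a_j$ and $b_j$ be the fractions of the two samples in $R_j$, and put $\hat p_j=(ma_j+nb_j)/(m+n)$. Summing over the occupied cells, the PQMass statistic is
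$$
\chi^2_{\rm PQM}=\sum_j\frac{m(a_j-\hat p_j)^2+n(b_j-\hat p_j)^2}{\hat p_j}
=\frac{mn}{m+n}\sum_j\frac{(a_j-b_j)^2}{\hat p_j}
\ \ge\ \frac{\min(m,n)}2\sum_j(a_j-b_j)^2. \tag{1}
$$
For a fixed tessellation, the law of large numbers gives $a_j\to p(R_j)$ and $b_j\to q(R_j)$ almost surely. If the tessellation separates $p$ and $q$, then (1) shows that $\chi^2_{\rm PQM}\to\infty$. The p-value, which is the upper tail of $\chi^2_{n_R-1}$ at this point, therefore tends to $0$.

Thus **the test is consistent on every separating tessellation** as $m,n\to\infty$, with no condition on $m/n$.

### 2.2 Finding a separating half-space

Two distinct reference points cut space into half-spaces, so we need a half-space on which $p$ and $q$ differ. The idea is to make the difference of their densities radial. A nonzero radial function stays nonzero when a coordinate is integrated out.

**Lemma 2.1.** *If $f:\mathbb R^d\to\mathbb R$ is continuous, integrable and not identically zero, then $\int_Hf\neq0$ for some half-space $H$.*

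*Proof.* Translate so that $f(0)\ne0$. Put $f_d(x)=\mathbb E\,f(Qx)$, where $Q$ is a uniformly random orthogonal matrix. Then $f_d$ is radial, integrable and continuous, and $f_d(0)\neq0$.

Write $f_d(x)=F_d(\|x\|^2)$ and integrate out one coordinate at a time:
$$F_{k-1}(s)=\int_{\mathbb R}F_k(s+y^2)\,dy,\qquad k=d,\dots,2,$$
with value $0$ where the integral does not converge absolutely. By Fubini's theorem, $f_k(x)=F_k(\|x\|^2)$ is integrable on $\mathbb R^k$ and is the marginal of $f_d$ on the first $k$ coordinates. For $k\ge2$ and $s>0$, polar coordinates give
$$
\int_{\mathbb R}F_{k-1}(s+t^2)\,dt=\iint_{\mathbb R^2}F_k(s+t^2+y^2)\,dy\,dt=\pi\int_s^\infty F_k(w)\,dw. \tag{2}
$$
These integrals converge absolutely, since integrability of $f_k$ means that $\int_0^\infty|F_k(w)|\,w^{k/2-1}dw<\infty$.

By (2), if $F_{k-1}=0$ almost everywhere, then $F_k=0$ almost everywhere. Since $f_d$ does not vanish almost everywhere, neither does $f_1$. Hence there is a $c$ such that, with $H_0=\{x:x_1\le c\}$,
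$$0\ne\int_{-\infty}^cf_1=\int_{H_0}f_d=\mathbb E\int_{QH_0}f.$$
One of the half-spaces $QH_0$ is therefore as required. ∎

### 2.3 Consistency guarantees: Why does a difference survive binning?

For two cells, it remains to place the reference points near a mirror-image pair.

**Proposition 2.2.** *Suppose that $p\ne q$ have continuous densities and that $r$ has full support. For $n_R=2$, the tessellation separates $p$ and $q$ with positive probability. On this event, the PQMass test is consistent as $m,n\to\infty$.*

*Proof.* Lemma 2.1, applied to the difference of the densities, gives a half-space $H$ with $p(H)\ne q(H)$. Choose $u$ in the interior of $H$, and let $v$ be its reflection in $\partial H$. As $(z_1,z_2)\to(u,v)$, we have $\mathbf 1_{R_1}(x)\to\mathbf 1_H(x)$ for every $x$ outside the null set $\partial H$. By bounded convergence,
$$p(R_1)-q(R_1)\to p(H)-q(H)\ne0.$$
So there are open balls $U\ni u$ and $V\ni v$ such that every pair in $U\times V$ gives separation. The random pair lies there with probability $r(U)r(V)>0$. Consistency follows from (1). ∎

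The many-cell guarantee does not depend on Lemma 2.1. The cell masses are exactly the distribution of a sample rounded to its nearest reference point, and the rounding error tends to zero.

**Proposition 2.3.** *Let $p\ne q$ be any Borel probability measures on $\mathbb R^d$, and let $r$ have full support. Almost surely, the tessellation separates $p$ and $q$ for all sufficiently large $n_R$. In particular, the probability of separation tends to $1$ as $n_R\to\infty$.*

*Proof.* Choose a bounded continuous $g$ with $\int g\,dp\ne\int g\,dq$. For example, take a closed set $C$ with $p(C)\neq q(C)$ and let $g(x)=\max\{0,1-L\operatorname{dist}(x,C)\}$ with $L$ large.

Almost surely, the sequence $(z_j)$ visits every ball with rational centre and radius, so it is dense. Let $T_{n_R}(x)=z_j$ for $x\in R_j$. Since this is a nearest point to $x$ among $z_1,\dots,z_{n_R}$, density gives $T_{n_R}(x)\to x$ for every $x$. By bounded convergence,
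$$
\sum_{j=1}^{n_R}g(z_j)\big(p(R_j)-q(R_j)\big)=\int g\circ T_{n_R}\,d(p-q)\ \longrightarrow\ \int g\,d(p-q)\ne0. \tag{3}
$$
For all large $n_R$, some term on the left is therefore nonzero. ∎

Propositions 2.2 and 2.3 contain the two propositions of Lemos et al., so the proof of their guarantee is complete. The saving in the second proof has a simple source. A bound on the diameter of a cell requires reference points on all sides of it, whereas $T_{n_R}(x)\to x$ requires only one reference point near $x$.

## 3 Extensions

The same arguments give three further statements, none of which is needed above.

**Other metrics and data-driven centres.** The PQMass algorithm allows any metric. It also takes half of its reference points from each sample and removes them before counting, so their law need not have full support. Proposition 2.3 holds in this setting, on any separable metric space.

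Indeed, draw the $z_j$ independently, alternately from $q$ and $p$. Almost surely they visit every member of a countable base that has positive $(p+q)$-mass. Hence $T_{n_R}(x)\to x$ on the support of $p+q$, which has full measure. This is enough for (3), whatever ordering is used to break ties.

**An exponential rate.** In the setting of Proposition 2.3, use the $L$-Lipschitz function $g$ with values in $[0,1]$ constructed there, and put $\Delta=|\int g\,d(p-q)|$. Choose balls $B_1,\dots,B_N$ of radius $\Delta/(8L)$ that leave uncovered a set of $(p+q)$-mass less than $\Delta/2$.

If every ball contains a reference point, then $|g\circ T_{n_R}-g|$ is at most $\Delta/4$ on their union and at most $1$ elsewhere. The two integrals in (3) then differ by less than $\Delta$, which forces separation. Therefore
$$\mathbb P(\text{no separation})\le\sum_{i=1}^N\big(1-r(B_i)\big)^{n_R}.\tag{4}$$

**Two cells without densities.** Proposition 2.2 holds for all Borel probability measures $p\ne q$. Put $\mu=p-q$, and choose a continuous, compactly supported $\varphi$ with $(\varphi*\mu)(0)\ne0$. The function $\varphi*\mu$ is continuous and integrable, so Lemma 2.1 gives a half-space $H$ with
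$$0\ne\int_H\varphi*\mu=\int\varphi(y)\,\mu(H-y)\,dy.$$
By Fubini's theorem, $(p+q)(\partial H-y)=0$ for almost every $y$. Some translate of $H$ thus has a null boundary and different masses under $p$ and $q$. The proof of Proposition 2.2 uses only these two properties.

## 4 Limitations

First, consistency for fixed $n_R$ is conditional on separation, here as in Lemos et al. The condition cannot be removed. Suppose that $p$ and $q$ are supported in the unit ball. With positive probability, $\|z_1\|<1$ and all the other reference points have norm greater than $3$. Every sample then falls in $R_1$.

Second, the constants in (4) depend on $p$, $q$ and $r$ and may be poor in high dimension. The bound concerns separation and does not give the power of the test at a finite sample size.

Finally, the two-cell proof uses the Euclidean metric. Only the many-cell result is claimed for general metrics.

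## 5 Conclusion

Each PQMass guarantee reduces to one identity. Identity (2) shows that a radial difference survives projection to a line, which produces a separating pair of cells. Identity (3) shows that a difference seen by a continuous function survives sufficiently fine rounding, which produces separation by many cells.
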